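# AMAdam: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Kabiri, Ghanou, Khalifi and Casalino state an $O(\sqrt T)$ regret bound for their optimizer AMAdam. We prove this bound, with exactly the stated constants, by summing one scalar identity. No auxiliary lemma is needed, and the bias correction is kept throughout. The setting is that of their proof: convex losses, bounded gradients, iterates at bounded distance from the comparator, step sizes $\alpha/\sqrt t$, geometrically decaying momentum, and stabilizer $\epsilon=0$. Convexity, the comparator condition and $\epsilon=0$ are implicit in their statement, and we show that none of the three can be dropped. For $\epsilon>0$, the same argument gives the bound with one additional term.

**Keywords:** Online Convex Optimization, Regret Bound, Adaptive Momentum, AMAdam

## 1 Introduction

Adaptive optimizers such as Adam [2] and AMSGrad [3] move along an average of past gradients and scale each coordinate separately. AMAdam [1] obtains the scale from the absolute value of that average. The main theorem of [1] bounds its regret when the step size decreases like $1/\sqrt t$ and the momentum parameter decreases geometrically.

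The argument in [1] passes through eight lemmas. Much of the work comes from dividing by the coefficient of the current gradient in the momentum recursion. This division is unnecessary. The gradient and the momentum differ by a geometrically small amount, so we can analyze gradient descent along the momentum and pay a constant for the difference.

This note contributes the following:

- **Short Proof**: For convex losses, bounded gradients, bounded distance to the comparator and $\epsilon=0$, we derive the theorem of [1] from one identity.
- **Exact Constants**: We obtain the stated bound for every horizon and every parameter choice allowed in that setting. The argument bypasses two gaps in the original proof.
- **Explicit Hypotheses**: We show by example that the three assumptions which [1] uses only in its proof cannot be dropped.

Section 2 reviews earlier arguments, and Section 3 states the algorithm and the theorem. Section 4 gives the examples. Sections 5 and 6 discuss the scope of the result. Appendix A contains the complete proof.

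## 2 Related work

**Notation:** Absolute values, square roots, quotients and maxima of vectors in $\mathbb R^d$ are taken coordinate by coordinate. We write $\theta_{t,i}$ for coordinate $i$ of $\theta_t$ and $[T]$ for $\{1,\dots,T\}$. Given losses $f_t:\mathbb R^d\to\mathbb R$, the regret against a comparator $\theta^*$ is
$$R(T)=\sum_{t=1}^T\big(f_t(\theta_t)-f_t(\theta^*)\big).$$
The gradient $g_t$, momentum $m_t$, scale $\hat v_t$ and parameters $\alpha_t,\beta_{1,t}$ are specified for AMAdam in Algorithm 1.

### 2.1 Online Gradient Descent

Zinkevich [4] bounds regret by expanding the squared distance to the comparator and summing by parts. This works whenever the inverse step sizes are nondecreasing. Duchi, Hazan and Singer [5] use the argument with a separate step size in each coordinate. We use it too, and write it out in Appendix A.

### 2.2 Adam, AMSGrad and AMAdam

The analyses in [1–3] solve the expanded square for the term containing $g_t$. This produces a cross term, which is split by Young's inequality at every step, and the weights
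$$w_t=\frac{\sqrt{\hat v_t}}{\alpha_t(1-\beta_{1,t})}.$$
Tran and Phong [6] pointed out that the summation needs these weights to be monotone, which is not guaranteed. Their repair for AMSGrad treats an initial time interval separately and adds a term to the bound.

The same difficulty affects Lemma 8 of [1]. With $\beta_1=0.9$, $\lambda=0$, $g_1=1$ and $g_2=0$, Algorithm 1 gives $w_1=10/\alpha$ and $w_2=\sqrt2/\alpha$. There is also a lost factor: the sum following Lemma 6 of [1] is bounded by twice the third term of the stated theorem.

### 2.3 Direct Treatments of Momentum

The closest earlier analysis, and the simplest one we know, is due to Alacaoglu, Malitsky, Mertikopoulos and Cevher [7]. They decompose the gradient *before* expanding the square, and we take this idea from them. For AMSGrad, their decomposition leaves a gradient descent sum, a sum coupling the momentum to consecutive iterates, and a boundary term. It covers constant momentum and projections. For geometric decay, we keep the first sum and replace the other two terms by a geometric series.

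Two other precedents concern this replacement. Iiduka [8] allows bias correction and obtains a momentum error proportional to the momentum parameter, the gradient bound and the diameter. Caldas, Belo and Soares [9] write the gradient as the corrected momentum plus an error. They note that, with constant momentum, the direct bound on this error can be linear in $T$.

The ingredients of our proof therefore have precedents. Our contribution is to combine them into a single identity that yields the theorem of [1] with its constants.

**Table 1** Treatment of momentum in four regret analyses.

| Analysis | Work beyond the gradient descent sum |
|---|---|
| Kabiri et al. [1] | Young's inequality at each step, an index shift and the series $\sum t\lambda^{t-1}$; monotonicity of $w_t$ is not established |
| Tran and Phong [6] | The same steps, and a separate initial time interval |
| Alacaoglu et al. [7] | A second telescoping sum, a coupling sum and a boundary term |
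| This note | The series $\sum\lambda^{t-1}$, and one inequality to match the constants of [1] |

## 3 Regret Bound for AMAdam

Algorithm 1 is the method of [1], with the parameter schedules of its theorem and the time indices of its appendix. We use the conventions $0^0=1$ and $0/0=0$. The latter is needed only in a coordinate whose momentum has been zero at every step so far.

> **Algorithm 1** AMAdam [1].
>
> **Require:** $\theta_1\in\mathbb R^d$, $\alpha>0$, $\beta_1,\lambda\in[0,1)$, $\epsilon\ge0$.
>
> Set $m_0=\hat v_0=0$, $\alpha_t=\alpha/\sqrt t$ and $\beta_{1,t}=\beta_1\lambda^{t-1}$. For $t=1,2,\dots$, compute
> $$\begin{aligned}
> g_t&=\nabla f_t(\theta_t),\\
> m_t&=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t,\\
> \hat m_t&=m_t/(1-\beta_1^t),\\
> \hat v_t&=\max(\hat v_{t-1},|\hat m_t|),\\
> \theta_{t+1}&=\theta_t-\alpha_t\,\hat m_t/(\sqrt{\hat v_t}+\epsilon).
> \end{aligned}$$

### 3.1 Mathematical Intuition and Main Result

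In each coordinate, the update subtracts $m_t$ times a step size. This step size is nonincreasing, because $\sqrt t$, $1-\beta_1^t$ and $\hat v_t$ are all nondecreasing. The gradient descent argument therefore applies with $m_t$ in place of $g_t$. The cost of the substitution is read off from the momentum recursion:
$$g_t-m_t=\beta_1\lambda^{t-1}(g_t-m_{t-1}).\tag{1}$$
For bounded gradients, this error is summable.

**Theorem 1** (Convergence; Theorem 1 of [1]). *Run Algorithm 1 with $\epsilon=0$ on convex differentiable losses. Let $T\ge1$ and $\theta^*\in\mathbb R^d$. Suppose that $\|g_t\|_\infty\le G_\infty$ and $\|\theta_t-\theta^*\|_\infty\le D_\infty$ for all $t\in[T]$. Then*
$$R(T)\le\frac{dG_\infty^{1/2}D_\infty^2}{2\alpha(1-\beta_1)}\sqrt T+\frac{\beta_1\,d\,G_\infty^{1/2}D_\infty^2}{2\alpha(1-\beta_1)(1-\lambda)^2}+\frac{\alpha\,G_\infty^{3/2}d}{1-\beta_1}\sqrt T.\tag{2}$$

The proof is in Appendix A.

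The statement in [1] does not mention convexity or $\epsilon=0$, and it writes the distance bound only for pairs of iterates. Its proof uses convexity through Lemma 1, discards $\epsilon$ in Equation (8), and applies the distance bound to $\theta_t-\theta^*$ in Lemmas 7 and 8. Theorem 1 makes these three assumptions explicit.

### 3.2 Characteristics of the Proof

The following variations keep the other hypotheses of Theorem 1. They are checked at the end of Appendix A.

**Other forms of the algorithm:** Equation (1) and Lemma 5 of [1] use $|m_t|$ in place of $|\hat m_t|$ to define the scale. Bound (2) holds for this version as well. It also holds if the bias correction is omitted altogether.

**Positive stabilizer:** For $\epsilon>0$, bound (2) holds after adding $d\,\epsilon D_\infty^2\sqrt T/(2\alpha)$ to its right side.

## 4 Examples

These examples show that none of the three implicit assumptions can be dropped. They play no part in the proof. In each one, $d=\alpha=1$, $\beta_1=0$, and $\theta^*$ minimizes the total loss. We write $\phi(\theta)=\sqrt{1+\theta^2}$, a convex function with $|\phi'|\le1$.

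### 4.1 Convexity

Take $\epsilon=0$, $f_t=\cos$, $\theta_1=0$ and $\theta^*=\pi$. The iterates never move, so $R(T)=2T$. With $G_\infty=1$ and $D_\infty=\pi$, this violates (2) for large $T$.

### 4.2 Distance to the Comparator

Take $\epsilon=0$, $\theta_1=0$, $f_1(\theta)=\phi(\theta-L)$, and $f_t=0$ for $t\ge2$. The algorithm makes one step of length at most $1$ and then stays fixed. Thus all gradients, and all distances between iterates, are at most $1$. With $G_\infty=D_\infty=1$, the right side of (2) is $\frac32\sqrt T$. The regret against $\theta^*=L$ is $\sqrt{1+L^2}-1$, which exceeds this for large $L$.

### 4.3 The Stabilizer

Fix $\epsilon>0$ and a horizon $T$. Take $G_\infty=\epsilon/(4\sqrt T)$, $f_t=G_\infty\phi$, $\theta_1=1$ and $\theta^*=0$. Step $t$ has length at most $G_\infty/(\epsilon\sqrt t)$, so the first $T$ steps have total length at most $1/2$. These iterates therefore decrease within $[1/2,1]$, and $D_\infty=1$ is admissible. We get
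$$R(T)\ge TG_\infty\big(\phi(1/2)-1\big)\ge\frac{\epsilon\sqrt T}{40}.$$
The right side of (2) equals $\frac14\epsilon^{1/2}T^{1/4}+\frac18\epsilon^{3/2}T^{-1/4}$, which is smaller for large $T$.

## 5 Discussion

**Dependence on the Decay Rate:** The proof first gives inequality (6) below, in which $\lambda$ enters through $(1-\lambda)^{-1}$. The factor $(1-\lambda)^{-2}$ appears only when we weaken (6) to match the form stated in [1].

**Constant Momentum:** The argument uses the summability of the error (1). It does not give sublinear regret for constant positive momentum, the case addressed for AMSGrad in [7].

**Bounded Iterates:** Algorithm 1 has no projection step. As in [1], boundedness of the iterates is a hypothesis.

## 6 Conclusion and Future work

Under the assumptions used in [1], the regret bound for AMAdam reduces to the bound for online gradient descent plus a geometric series. This reduction gives the stated constants and accommodates the bias correction. A natural next step is to determine the best constants, including their dependence on $\beta_1$.

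## 7 Appendix A: Convergence Proof

Write $\beta,G,D$ for $\beta_1,G_\infty,D_\infty$. By convexity,
$$R(T)\le\sum_{i=1}^d\sum_{t=1}^T g_{t,i}(\theta_{t,i}-\theta^*_i).$$
It suffices to bound each inner sum by $1/d$ times the right side of (2). Fix a coordinate, drop its index, and put
$$x_t=\theta_t-\theta^*,\qquad h_t=\frac{(1-\beta^t)\sqrt{t\,\hat v_t}}{\alpha},\qquad h_0=0.$$
The sequence $h_t$ is nondecreasing, and the update reads $m_t=h_t(x_t-x_{t+1})$. This also holds when $\hat v_t=0$, since both sides then vanish.

Each $m_t$ is a convex combination of $0,g_1,\dots,g_t$. Hence, for $t\le T$, we have $|m_t|\le G$ and $|m_t|\le\hat v_t\le G/(1-\beta)$. In particular, $|m_t|/\sqrt{\hat v_t}\le\sqrt G$. Since $\sqrt{1-\beta}$ and $1-\beta^t$ both lie in $[1-\beta,1]$, it follows that
$$h_T\le\frac{\sqrt{GT}}{\alpha(1-\beta)},\qquad |x_t-x_{t+1}|\le\frac{\alpha\sqrt G}{(1-\beta)\sqrt t}.\tag{3}$$

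The proof rests on the identity
$$g_tx_t=\frac{h_t}{2}\big(x_t^2-x_{t+1}^2\big)+\frac{m_t}{2}\big(x_t-x_{t+1}\big)+\beta\lambda^{t-1}(g_t-m_{t-1})x_t.\tag{4}$$
Indeed, the first two terms add up to $m_tx_t$ by the update, and the third equals $(g_t-m_t)x_t$ by (1).

Sum (4) over $t\in[T]$. For the first term, the monotonicity of $h_t$ gives
$$\sum_{t=1}^Th_t\big(x_t^2-x_{t+1}^2\big)=\sum_{t=1}^T(h_t-h_{t-1})x_t^2-h_Tx_{T+1}^2\le h_TD^2.\tag{5}$$
For the second, use $|m_t|\le G$, the step bound in (3), and $\sum_{t=1}^Tt^{-1/2}\le1+\int_1^Ts^{-1/2}\,ds=2\sqrt T-1$. The third term is at most $2\beta GD\lambda^{t-1}$. With the bound on $h_T$ in (3), we obtain
$$\sum_{t=1}^Tg_tx_t\le\frac{G^{1/2}D^2}{2\alpha(1-\beta)}\sqrt T+\frac{\alpha G^{3/2}}{1-\beta}\Big(\sqrt T-\frac12\Big)+\frac{2\beta GD}{1-\lambda}.\tag{6}$$

Finally, $2\sqrt{ab}\le a+b$ gives
$$\frac{2\beta GD}{1-\lambda}\le\frac{\beta G^{1/2}D^2}{2\alpha(1-\beta)(1-\lambda)^2}+2\beta(1-\beta)\,\alpha G^{3/2}.$$
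Because $2\beta(1-\beta)\le\frac12$, the last term is absorbed by the term $-\alpha G^{3/2}/(2(1-\beta))$ in (6). Summing over the $d$ coordinates proves (2). ∎

**The variations of Section 3.2.** If $\hat v_t=\max(\hat v_{t-1},|m_t|)$, every line above remains valid. If the bias correction is omitted, replace $1-\beta^t$ by $1$. If $\epsilon>0$, take $h_t=(1-\beta^t)\sqrt t\,(\sqrt{\hat v_t}+\epsilon)/\alpha$. The only estimate that changes is the bound on $h_T$ in (3), which increases by $\epsilon\sqrt T/\alpha$. By (5), this adds $\epsilon D^2\sqrt T/(2\alpha)$ in each coordinate.
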